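# UNDER-RELAXATION ACCELERATES THE FULL-MEMORY PROJECTION METHOD WITH LEVEL CONTROL IN SMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the efficiency of the projection method with level control depends on its relaxation parameter $\lambda$. All linearizations are saved, the compact feasible set of diameter at most $R$ is included in each projection, and the dimension is unrestricted. The convex objective has a $\rho$-Hölder gradient on $\mathbb R^n$ with constant $L$. Put $\kappa=LR^{1+\rho}/\varepsilon$. For a fixed level parameter and a constant $\lambda\in(0,1]$, the worst-case number of iterations to accuracy $\varepsilon$ is, up to logarithmic factors, of order
$$\lambda^{-1}+\lambda^{\gamma}\kappa^{2/(1+\rho)},\qquad \gamma=\min\Big\{\frac12,\frac{2\rho}{1+\rho}\Big\}.$$
For Lipschitz gradients, a suitably small constant $\lambda$ therefore lowers the exponent of $\kappa$ from $1$ to $2/3$, and no constant $\lambda\in(0,2)$ lowers it further. Constant parameters reach the optimal exponent $2/(1+3\rho)$ of first-order methods if and only if $\rho\le 1/3$. If both parameters may change and occasional restarts from the best point are allowed, a rule that uses none of $L,R,\rho$ reaches this exponent for every $\rho$.

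**Keywords:** projection method, level control, relaxation parameter, acceleration, worst-case efficiency.

**Mathematics Subject Classification:** 65K05, 90C25, 90C60.

## 1. Introduction

Our subject is the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in D. \tag{1}$$
The set $D\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $R$. The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and for some $\rho\in(0,1]$
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\rho\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$
We measure efficiency by the number of iterations needed to find an $\varepsilon$-optimal point. An iteration takes at most one evaluation of $f$ and $\nabla f$.

The notation is as follows:

- $f^*$ – the minimal value in (1), attained at $x^*$,
- $P_Sx$ and $d(x,S)$ – the Euclidean projection of $x$ onto $S$ and the distance to $S$,
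- $g_k=\nabla f(x_k)$ and $f_k(x)=f(x_k)+\langle g_k,x-x_k\rangle$ – the gradient and the linearization at $x_k$,
- $S_k(\alpha)=\{x\in D: f_i(x)\le\alpha\text{ for all }i\le k\}$,
- $\overline\alpha_k=\min_{i\le k}f(x_i)$ – the best value, attained at $\overline x_k$,
- $\underline\alpha_k\le f^*$ – the current lower bound, and $\Delta_k=\overline\alpha_k-\underline\alpha_k$ – the gap,
- $p=1+\rho$ and $q=p/\rho$, so that $1/p+1/q=1$,
- $\kappa=LR^p/\varepsilon$ and $\Lambda=1+\max\{0,\ln(\Delta_1/\varepsilon)\}$.

The method under consideration is
$$x_{k+1}=P_D(x_k+\lambda_kt_k),\qquad t_k=P_{S_k(\alpha_k)}x_k-x_k,\qquad \alpha_k=(1-\nu_k)\overline\alpha_k+\nu_k\underline\alpha_k, \tag{3}$$
with a relaxation parameter $\lambda_k\in(0,2)$ and a level parameter $\nu_k\in(0,1]$.

Dylewski [6] allowed both parameters to vary, in intervals $[\underline\lambda,\overline\lambda]$ and $[\underline\nu,\overline\nu]$. His efficiency estimate for Lipschitz objectives is proportional to
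$$\big(\underline\lambda(2-\overline\lambda)\,\underline\nu^2(1-\overline\nu^2)\big)^{-1}\varepsilon^{-2}.$$
It is smallest when the level parameter is constant and $\lambda_k=1$. So it leaves open whether anything can be gained by relaxing the projections or by changing the parameters.

We show that for smooth objectives the gain is in the order of the efficiency. The table gives the exact worst-case exponent of $\kappa$ in unrestricted dimension, with logarithmic factors neglected.

| Parameters | Exponent | For $\rho=1$ | Reference |
|---|---|---|---|
| $\nu$ fixed, $\lambda=1$ | $\frac{2}{1+\rho}$ | $1$ | Theorems 8, 14 |
| $\nu$ fixed, best constant $\lambda$ | $\max\{\frac2{1+3\rho},\frac4{3+3\rho}\}$ | $2/3$ | Corollary 15 |
| $\nu_k,\lambda_k$ changeable, with restarts | $\frac2{1+3\rho}$ | $1/2$ | Theorem 18, [7, 13] |

The second row is the main result. When $\lambda$ is small, the projections run far ahead of the iterates, and the vectors $t_k$ have small quadratic variation on every time scale. The iterates then follow a nearly straight path, although (3) has no momentum term.

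**Remark 1.** The results relate to earlier work as follows.

a) Iteration (3) descends from the methods of Polyak [14], Kim, Ahn and Cho [9], Lemaréchal, Nemirovskii and Nesterov [12], Kiwiel [10] and Cegielski [3]. For $\nu_k=\lambda_k=1$ and $\underline\alpha_1=f^*$ it is the Polyak minorant method [5] with full memory.

b) Under (2), the best earlier estimate for (3) that we know has the exponent $2/(1+\rho)$; see Deng, Lan and Lin [4, Theorem 2.2] for known $f^*$.

c) In high dimension no deterministic first-order method has an exponent below $2/(1+3\rho)$ [7, 13]. This exponent is attained by Lan's accelerated level methods [11] and their successors [4, 8], which interlace several sequences in the manner of Nesterov's method. Theorem 18 matches their order with the single sequence (3), and its proof borrows their comparison point.

d) Acceleration without momentum is known for gradient descent with long nonconstant steps, with exponent about $0.786$ for $\rho=1$ [1], and for the relaxed proximal point method [16]. Here it comes from a small constant parameter. Evaluating between a good point and the solution of a cutting-plane subproblem is also the idea of in-out separation [2].

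e) The comparison of scales in Lemma 7 is modelled on Young's estimate for Stieltjes sums [17]. Lemma 9 is a form of smooth convex interpolation [15].

Section 2 states the scheme. Sections 3 and 4 prove the efficiency estimate for constant parameters, and Section 5 shows that it is sharp. Section 6 treats changeable parameters.

## 2. Projection method with level control

**Iterative Scheme 2.**

**Step 0.** (*Initialization*) Take $x_1\in D$, $\varepsilon>0$, $\underline\alpha_1\le f^*$ and $k=1$.

**Step 1.** (*Evaluation*) Compute $f(x_k)$ and $g_k$, and update $\overline\alpha_k$ and $\overline x_k$.

**Step 2.** (*Stopping test*) If $\Delta_k\le\varepsilon$, return $\overline x_k$.

**Step 3.** (*Parameters*) Select $\nu_k$ and $\lambda_k$, and define $\alpha_k$ by (3).

**Step 4.** (*Lower bound update*) If $S_k(\alpha_k)=\emptyset$, put $\underline\alpha_{k+1}=\alpha_k$ and $x_{k+1}=\overline x_k$, and skip Step 5.

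**Step 5.** (*Relaxed projection*) Define $x_{k+1}$ by (3) and put $\underline\alpha_{k+1}=\underline\alpha_k$.

**Step 6.** Pass to iteration $k+1$ and return to Step 1.

**Remark 3.**

a) If $\alpha_k\ge f^*$, then $x^*\in S_k(\alpha_k)$. Hence Step 4 produces valid lower bounds, and the returned point is $\varepsilon$-optimal.

b) This is the scheme of [6] with every linearization saved, and with $D$ included in the projection as in [12]. We omit the distance tests of [6] for too low a level. Adding any valid test of this kind does not affect Theorems 8 and 14.

Write $B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The next lemma is standard.

**Lemma 4.** *For all $x,y\in\mathbb R^n$,*
$$\frac1qL^{-1/\rho}\|\nabla f(y)-\nabla f(x)\|^q\le B(y,x)\le\frac Lp\|y-x\|^p. \tag{4}$$

**Proof.** The upper bound follows by integrating (2). Applied to the nonnegative function $B(\cdot,x)$, it gives
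$$0\le B(y,x)+\langle\nabla f(y)-\nabla f(x),h\rangle+\frac Lp\|h\|^p$$
for all $h$. Minimizing over $h$ gives the lower bound. ■

Until the end of Section 4, let $\nu_k=\nu$ and $\lambda_k=\lambda\in(0,1]$. A *run* is a finite set of consecutive iterations, each of which executes Step 5. During a run the levels do not increase, so the sets $S_k=S_k(\alpha_k)$ are nested. Put $z_k=P_{S_k}x_k$ and $d_k=\|t_k\|$. Since $D$ is convex, $x_{k+1}=x_k+\lambda t_k$.

**Lemma 5.** *Within a run we have $\lambda\sum_kd_k^2\le R^2$, $d_{k+1}\ge(1-\lambda)d_k$ and*
$$\|t_k-t_i\|^2\le d_k^2-d_i^2+2\lambda d_i\sum_{l=i}^{k-1}d_l\qquad(i<k). \tag{5}$$

**Proof.** Let $z$ belong to the last set of the run. Then
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\lambda(2-\lambda)d_k^2,$$
and summation proves the first claim. The second follows from $d_{k+1}\ge d(x_{k+1},S_k)=(1-\lambda)d_k$.

Since $z_k\in S_i$, we have $\langle t_i,z_k-z_i\rangle\ge0$. Substituting $z_k-z_i=t_k-t_i+\lambda\sum_{l=i}^{k-1}t_l$ gives
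$$\langle t_i,t_k\rangle\ge d_i^2-\lambda d_i\sum_{l=i}^{k-1}d_l,$$
which is (5). ■

## 3. Convergence analysis

Put
$$b_k=\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle=B(x_{k+1},x_k)+B(x_k,x_{k+1}).$$
Since $f_k(z_k)\le\alpha_k$, every iteration of a run satisfies
$$f(x_{k+1})\le(1-\lambda)f(x_k)+\lambda\alpha_k+b_k. \tag{6}$$
Bounding each $b_k$ by $L(\lambda d_k)^p$ gives no acceleration. We bound sums of about $1/\lambda$ of these terms instead.

Let $m$ be the power of two with $1/2<\lambda m\le1$. A *window* consists of $m$ consecutive iterations of a run. In this section we fix a window, number its iterations $0,\dots,m-1$, and put
$$d=\max_{0\le k<m}d_k,\qquad F=\max_{0\le k\le m}\big(f(x_k)-f^*\big).$$
For $w\in\{1,2,4,\dots,m\}$ and $j=1,\dots,m/w$, define the block averages
$$\tau_j=\frac1w\sum_{l=(j-1)w}^{jw-1}t_l .$$
Their dependence on $w$ is suppressed in the notation.

**Lemma 6.** *For each such $w$ we have $\sum_{j<m/w}\|\tau_{j+1}-\tau_j\|^2\le3d^2$.*

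**Proof.** The numbers $\Phi_k=d_k^2+2\lambda kd^2$ lie in $[0,3d^2]$. By (5), $\|t_k-t_i\|^2\le\Phi_k-\Phi_i$ for $i<k$. Hence for each $s\in\{0,\dots,w-1\}$,
$$\sum_{j<m/w}\|t_{jw+s}-t_{(j-1)w+s}\|^2\le3d^2 .$$
Average over $s$ and use the convexity of the squared norm. ■

Define
$$\Gamma=\begin{cases}\lambda^{2\rho/p}&\text{if }\rho<1/3,\\ \lambda^{1/2}\ln^2(e/\lambda)&\text{if }\rho=1/3,\\ \lambda^{1/2}&\text{if }\rho>1/3.\end{cases}$$

**Lemma 7.** *For every $\eta>0$ there is a constant $C$, depending only on $\rho$ and $\eta$, such that*
$$\sum_{k=0}^{m-1}b_k\le\eta F+CL(\lambda\Gamma)^{p/2}d^p .$$

**Proof.** For a block length $w$, put
$$u_j=g_{jw}-g_{(j-1)w},\qquad Q_w=\sum_{j=1}^{m/w}\langle u_j,\tau_j\rangle .$$
The sum to be estimated is $\lambda Q_1$. Since $x_{jw}-x_{(j-1)w}=\lambda w\tau_j$, the lower bound in (4) gives
$$\sum_j\|u_j\|^q\le\frac q2L^{1/\rho}\lambda wQ_w. \tag{7}$$
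In particular $Q_w\ge0$.

We first compare neighbouring scales. For $w<m$, merging the blocks in pairs gives the identity
$$Q_w-Q_{2w}=\frac12\sum_{j=1}^{m/(2w)}\langle u_{2j}-u_{2j-1},\,\tau_{2j}-\tau_{2j-1}\rangle .$$
The sum has at most $1/(\lambda w)$ terms and $p\le2$, so Lemma 6 yields
$$\Big(\sum_j\|\tau_{2j}-\tau_{2j-1}\|^p\Big)^{1/p}\le\sqrt3\,d\,(\lambda w)^{1/2-1/p}.$$
By Hölder's inequality and (7),
$$Q_w-Q_{2w}\le CL^{1/p}d\,(\lambda w)^\sigma Q_w^{1/q},\qquad\text{where }\sigma=\frac32-\frac2p .$$
It follows that
$$Q_w^{1/p}-Q_{2w}^{1/p}\le CL^{1/p}d\,(\lambda w)^\sigma. \tag{8}$$
Indeed, (8) is trivial if $Q_w\le Q_{2w}$. Otherwise divide by $Q_w^{1/q}$ and use $Q_{2w}/Q_w^{1/q}\le Q_{2w}^{1/p}$.

Let $W$ be the power of two with $W\le\lambda^{-1/2}<2W$. Then $W\le m$. Summing (8) over the powers of two below $W$, we obtain
$$\lambda Q_1\le2\lambda Q_W+CLd^p\lambda\Sigma^p,\qquad\Sigma=\sum_{w<W}(\lambda w)^\sigma. \tag{9}$$

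Next we estimate $Q_W$ by summation by parts. Put $r=m/W\le2\lambda^{-1/2}$ and $h_j=g_{jW}-\nabla f(x^*)$. The optimality of $x^*$ gives $B(x_k,x^*)\le f(x_k)-f^*$. Hence $\|h_j\|\le G:=(qF)^{1/q}L^{1/p}$ by (4). By Lemma 6,
$$Q_W=\langle h_r,\tau_r\rangle-\langle h_0,\tau_1\rangle-\sum_{j<r}\langle h_j,\tau_{j+1}-\tau_j\rangle\le Gd\,(2+\sqrt{3r})\le6Gd\lambda^{-1/4}.$$
Young's inequality for products now gives
$$2\lambda Q_W\le\eta F+CLd^p\lambda^{3p/4}. \tag{10}$$

Finally, $\sigma$ has the sign of $\rho-1/3$. The sum $\Sigma$ is at most $C\lambda^{\sigma/2}$ for $\sigma>0$, at most $C\ln(e/\lambda)$ for $\sigma=0$, and at most $C\lambda^\sigma$ for $\sigma<0$. In each case
$$\lambda\Sigma^p+\lambda^{3p/4}\le C(\lambda\Gamma)^{p/2}.$$
The lemma follows from (9) and (10). ■

## 4. Efficiency

**Theorem 8.** *Let $\lambda_k=\lambda\in(0,1]$ and $\nu_k=\nu$. Suppose that $\nu\in(0,1)$, or that $\nu=1$ and $\underline\alpha_1=f^*$. Then Iterative Scheme 2 stops after at most*
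$$C\Big(\frac\Lambda\lambda+\Gamma\kappa^{2/p}\Big)$$
*iterations, where $C$ depends only on $\rho$ and $\nu$.*

**Proof.** We divide the iterations into phases. Each phase begins at an iteration $a$ with $f(x_a)=\overline\alpha_a$, the first one at $a=1$. Put $\Delta=\Delta_a$. The phase continues while Step 5 is executed and $\overline\alpha_k>\overline\alpha_a-\nu\Delta/2$.

If this inequality fails at iteration $k$, the next phase begins at $k$, with gap at most $(1-\nu/2)\Delta$. If the lower bound is updated at iteration $k$, which cannot happen for $\nu=1$, the next phase begins at $k+1$, with gap at most $\nu\Delta$. Thus the gaps decrease geometrically, and at most $C\Lambda$ phases have $\Delta>\varepsilon$. It suffices to prove that the run formed by a phase has at most
$$C\big(\lambda^{-1}+\Gamma\,(LR^p/\Delta)^{2/p}\big) \tag{11}$$
iterations.

Put $E_k=f(x_k)-\alpha_a$. Then $E_a=\nu\Delta$, and $E_k>\nu\Delta/2$ throughout the run. By (6),
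$$E_{k+1}\le(1-\lambda)E_k+b_k. \tag{12}$$

Consider a window of the run. Let $E$ be the value of $E_k$ at its start, and let $b$ be the sum of its $b_k$. By (12), all values $E_k$ up to the end of the window are at most $E+b$. Since $\alpha_a-f^*\le\Delta\le2E/\nu$, we get $F\le3(E+b)/\nu$. Lemma 7 with $\eta=\nu/24$ gives
$$b\le\frac{E+b}8+P,\qquad P=CL(\lambda\Gamma)^{p/2}d^p,$$
so $b\le E/7+2P$. As $(1-\lambda)^m\le e^{-1/2}$, the value of $E_k$ after the window is at most
$$\big(e^{-1/2}+\tfrac17\big)E+2P\le\tfrac34E+2P. \tag{13}$$

Suppose that the run starts with $T+1$ complete, disjoint, consecutive windows. Let $E_{(s)}$ and $d_{(s)}$ be the quantities $E$ and $d$ for the $s$th window. Summing (13) over the first $T$ windows gives
$$\frac{T\nu\Delta}8\le\frac14\sum_{s=1}^TE_{(s)}\le\nu\Delta+CL(\lambda\Gamma)^{p/2}\sum_{s=1}^Td_{(s)}^p. \tag{14}$$

For any iteration $i$ in these $T$ windows, Lemma 5 gives
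$$\lambda\sum_{l=i}^{i+m-1}d_l^2\ge\frac{1-(1-\lambda)^{2m}}{2-\lambda}\,d_i^2\ge\frac{d_i^2}4 .$$
Apply this to a maximizing $i$ in each window. Each index $l$ is used at most twice, so $\sum_{s\le T}d_{(s)}^2\le8R^2$. Therefore
$$\sum_{s\le T}d_{(s)}^p\le T^{1-p/2}(8R^2)^{p/2}.$$
Now (14) shows that either $T\le16$ or $T\le C\lambda\Gamma(LR^p/\Delta)^{2/p}$. Since $m\le1/\lambda$, this proves (11). ■

## 5. Sharpness of the efficiency estimate

In this section $\lambda\in(0,2)$ and $\nu\in(0,1]$ are constant, and $c,C$ denote positive absolute constants. The unit vectors are denoted by $e_i$, the coordinates of $x$ by $x^{(i)}$, and the vector of ones by $\mathbf 1$.

Given points $x_1,\dots,x_N,x^*$ and vectors $g_1,\dots,g_N$, put $\ell_k(x)=1+\langle g_k,x-x_k\rangle$. We call these data a *stalling configuration* with constants $G,H$ if the following conditions hold.

- (i) For $k<N$, $x_{k+1}=x_k+\lambda(z_k-x_k)$, where $z_k$ is the projection of $x_k$ onto $\{x:\ell_i(x)\le0\text{ for }i\le k\}$.
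- (ii) For all $i,k$, $\ \ell_i(x_k)\le1-\|g_i-g_k\|^2/(2H)$.
- (iii) For all $k$, $\ \ell_k(x^*)\le-1/2$ and $\|g_k\|\le G\le\sqrt H$.

**Lemma 9.** *Suppose that the points $x_k,z_k,x^*$ of a stalling configuration lie in a ball of diameter $R_0$, and that*
$$4H^\rho(2G)^{1-\rho}R_0^p\le\kappa. \tag{15}$$
*Then there is a problem (1), (2) with the constants $L,R$ and with $\Delta_1=4\varepsilon/\nu$ on which Iterative Scheme 2 has $\alpha_k=f^*$ and $f(x_k)-f^*=4\varepsilon$ for all $k\le N$.*

**Proof.** Add the index $0$ with $x_0=x^*$, $g_0=0$ and $\ell_0\equiv0$. By (ii) and (iii),
$$\ell_i(x_k)\le\ell_k(x_k)-\frac{\|g_i-g_k\|^2}{2H}\qquad(0\le i,k\le N).$$
Define
$$h=\max_i\Big(\ell_i+\frac{\|g_i\|^2}{2H}\Big),\qquad f(x)=\min_y\Big(h(y)+\frac H2\|x-y\|^2\Big).$$
At $y_k=x_k-g_k/H$, the $i$th piece of $h$ equals
$$\ell_i(x_k)+\frac{\|g_i-g_k\|^2-\|g_k\|^2}{2H},$$
so the $k$th piece is maximal. Hence $g_k\in\partial h(y_k)$, which gives $f(x_k)=\ell_k(x_k)$ and $\nabla f(x_k)=g_k$. In particular $\min f=f(x^*)=0$.

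The Moreau envelope $f$ is convex, and its gradient is $H$-Lipschitz and bounded in norm by $G$. Thus $f$ satisfies (2) with the constant $H^\rho(2G)^{1-\rho}$.

Take the given ball as $D$, and put $\underline\alpha_1=1-1/\nu$ and $\varepsilon=1/4$. By (i) and induction, the scheme has $\overline\alpha_k=1$ and $\alpha_k=0$, and it generates $x_1,\dots,x_N$. The scheme commutes with scaling. For general $\varepsilon$ and $R$, replace $f(x)$ by $4\varepsilon f(R_0x/R)$ and scale $D$ accordingly. By (15), the new Hölder constant is at most $L$. ■

**Lemma 10.** *For all $\lambda\in(0,2)$ and $N\ge1$ there is a stalling configuration of length $N$ with $G=2$, $H=C/\lambda$ and $R_0^2\le CN$.*

**Proof.** In both cases below, $x_1=0$.

Let $\lambda\le3/2$. Put $v=2/(1+\lambda)$ and
$$g_1=-e_1/v,\qquad g_k=\tfrac12e_{k-1}-e_k\quad(k\ge2),\qquad z_k=v(e_1+\dots+e_k).$$
The recursion in (i) gives $t_k=z_k-x_k=v\sum_{i\le k}(1-\lambda)^{k-i}e_i$. Hence $\langle g_k,t_k\rangle=-1$ and $\ell_i(z_k)=0$ for $i\le k$. Moreover, $t_k$ is a combination of $-vg_1,-g_2,\dots,-g_k$ with the coefficients
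$$v\sum_{r=0}^{k-i}2^{-r}(1-\lambda)^{k-i-r},\qquad i=1,\dots,k.$$
These are nonnegative because $1-\lambda\ge-1/2$. So $z_k$ is the required projection. For $i<k$,
$$\ell_i(x_k)=(1-\lambda)^{k-i}\le1-\frac\lambda2,\qquad\ell_k(x_i)=1-\frac\lambda{1+\lambda}.$$
This proves (ii), and (iii) holds with $x^*=z_N+\mathbf 1$.

Let $\lambda>3/2$. Put $g_k=\frac13e_{k-1}-e_k$ for $k\ge1$ and $x_{k+1}=x_k-\frac9{10}\lambda g_k$. Then
$$\ell_i(x_{i+1})=1-\lambda<0,\qquad \ell_i(x_k)=1-\tfrac7{10}\lambda<0\quad(k\ge i+2).$$
The projection $z_k=x_k-\frac9{10}g_k$ onto $\{\ell_k\le0\}$ lies between $x_k$ and $x_{k+1}$, so it satisfies the earlier constraints too. This proves (i). Since $\ell_k(x_i)=1-\frac3{10}\lambda$ for $i<k$, (ii) holds. For (iii) take $x^*=x_{N+1}+\mathbf 1$. ■

For $\rho>1/3$ we need a finer configuration. Its projections climb a staircase in small steps while the gradient turns slowly from one axis to the next. A small bulge on each stair makes a constraint slack for a while before it becomes active again. This is what allows the turning to be smooth.

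Let $c_0\le1/20$ be a positive absolute constant, to be fixed in the proof of Lemma 13. The constants chosen before that point do not depend on it. Suppose that $\lambda\le c_0^2$, and put
$$K=\lfloor c_0\lambda^{-1/2}\rfloor,\qquad K_0=1,\qquad K_j=\min\{j,K\}\quad(j\ge1).$$
Fix an integer $J\ge K$. In the space with basis $e_0,\dots,e_{J+1}$, define the curve
$$Z(j+\theta)=e_0+\dots+e_j+\psi(\theta)e_j+\theta e_{j+1}\qquad(j=0,\dots,J,\ \ 0\le\theta\le1),$$
where $\psi(\theta)=\frac18\max\{0,\min\{\theta,\frac12-\theta\}\}$.

Let $s_1<\dots<s_N$ be the numbers $j+i/K_j$ with $0\le j\le J$ and $0\le i<K_j$. Then $N\ge JK/2$. We say that $k$ lies in *block* $j$ if $s_k=j+\theta$ with $\theta\in[0,1)$. From now on, $j$ and $\theta$ refer to the index $k$. Put
$$z_k=Z(s_k),\qquad x_1=0,\qquad t_k=z_k-x_k,\qquad x_{k+1}=x_k+\lambda t_k .$$

The point $x_k$ is a combination of the earlier $z_l$ with weights in $[0,\lambda]$, and all coordinates of $Z$ lie in $[0,\frac{33}{32}]$. For $i\ge j-2$, only the blocks $j-3,\dots,j$ contribute to $x_k^{(i)}$. Only block $j$ contributes to $x_k^{(j+1)}$. Therefore
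$$0\le x_k^{(i)}\le5\lambda K\le\tfrac1{32}\quad(i\ge j-2),\qquad x_k^{(j+1)}\le\tfrac{\theta}{32}. \tag{16}$$
Consequently
$$\tfrac{31}{32}\le t_k^{(i)}\le\tfrac{33}{32}\quad(\max\{0,j-2\}\le i\le j),\qquad\tfrac{31}{32}\theta\le t_k^{(j+1)}\le\theta. \tag{17}$$
The later coordinates of $t_k$ vanish. The earlier ones are nonnegative, since from block $i+1$ on, the coordinate $t_k^{(i)}$ is only multiplied by $1-\lambda$.

Put $g_1=-e_0$. For $k\ge2$, with $\chi(\theta)=\min\{1,2-2\theta\}$ and the convention $e_{-1}=e_0$, define
$$a_k=\chi(\theta)t_k^{(j)}e_j+t_k^{(j+1)}e_{j+1},\qquad u_k=(1-\theta)e_{j-2}+\theta e_{j-1},$$
$$g_k=\mu_ku_k-640K_ja_k,\qquad\mu_k=\frac{640K_j\langle a_k,t_k\rangle-1}{\langle u_k,t_k\rangle}.$$
By (17) and $\chi(\theta)+\theta^2\ge1$, we have $\mu_k>0$. The choice of $\mu_k$ gives $\langle g_k,t_k\rangle=-1$, so
$$\ell_k(x)=\langle g_k,x-z_k\rangle. \tag{18}$$

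**Lemma 11.** *We have $\|g_k\|\le CK_j$, and $\|g_k-g_i\|\le C\min\{k-i,K_j\}$ for $i<k$.*

**Proof.** The first bound follows from (17). For the second it then suffices to show that $\|g_{k+1}-g_k\|\le C$, which is clear for $k=1$. For $k\ge2$ write
$$g_k=640K_j\Big(\frac{\langle a_k,t_k\rangle}{\langle u_k,t_k\rangle}u_k-a_k\Big)-\frac{u_k}{\langle u_k,t_k\rangle}.$$
The formulas for $a$ and $u$ in block $j$ at $\theta=1$ agree with those in block $j+1$ at $\theta=0$. In one step, $\theta$ changes by $1/K_j$, and each relevant coordinate of $t_k$ changes by at most $1/K_j+2\lambda\le3/K_j$. The denominators are at least $31/32$. So the expression in parentheses is bounded and changes by at most $C/K_j$. The factor $K_j$ changes by at most $1$, and the last term is bounded. ■

**Lemma 12.** *Let $k\ge2$ and $\phi_k(s)=\langle a_k,Z(s)\rangle$. Then $\phi_k$ is nondecreasing on $[0,s_k]$, and $\phi_k(s)\ge\phi_k(s_k)$ for $s\ge s_k$. All its slopes within distance $1/16$ of $s_k$ are at least $1/20$.*

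**Proof.** Write $a_k=a'e_j+a''e_{j+1}$. By (17), $0\le a'\le\frac{33}{32}$ and $a''\ge\frac{31}{32}\theta$. If $\theta\le\frac12$, then also $a'\ge\frac{31}{32}$.

The function $\phi_k$ is constant up to $j-1$. On the intervals with the successive endpoints $j-1,\ j,\ j+\frac14,\ j+\frac12,\ j+1$, its slopes are
$$a',\qquad a''+\frac{a'}8,\qquad a''-\frac{a'}8,\qquad a''.$$
On $[j+1,j+2]$ it equals $\phi_k(j+1)+a''\psi(s-j-1)$, and beyond that it equals $\phi_k(j+1)$.

If $\theta\ge\frac3{16}$, then $a''-a'/8\ge\frac{27}{512}>\frac1{20}$. The neighbourhood of $s_k$ extends beyond $j+1$ only if $\theta>\frac{15}{16}$, and the slope there is $a''/8>\frac1{20}$. All claims follow in this case.

If $\theta<\frac3{16}$, the neighbourhood lies in $(j-1,j+\frac14)$, where the slopes are at least $a'/8>\frac1{20}$. It remains to check that $\phi_k(j+\frac12)\ge\phi_k(s_k)$. Indeed,
$$\phi_k(j+\tfrac12)-\phi_k(s_k)=a''(\tfrac12-\theta)-\frac{a'\theta}8\ge\theta\Big(\frac{31}{32}\cdot\frac5{16}-\frac{33}{256}\Big)\ge0.\qquad■$$

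**Lemma 13.** *If $c_0$ is small enough, these data and $x^*=2\cdot\mathbf 1$ form a stalling configuration with $G=C\lambda^{-1/2}$, $H=C'/\lambda$ and $R_0^2\le CJ$, where $C'$ is also an absolute constant.*

**Proof.** *Condition (i).* For $k\ge2$ and $s\ge s_k$ we have $\langle u_k,Z(s)\rangle=1$. By (18) and Lemma 12,
$$\ell_k(Z(s))=-640K_j\big(\phi_k(s)-\phi_k(s_k)\big)\le0. \tag{19}$$
Also $\ell_1(x)=1-x^{(0)}$ vanishes at every $z_l$ and at $Z(J+1)=\mathbf 1$. Hence $z_k$ satisfies the first $k$ constraints, and $z_1=e_0$ is the projection of $x_1$.

Let $k\ge2$, and let $x$ satisfy the first $k$ constraints. Then $x^{(0)}\ge1$. If $l$ is the first index of a block $r\in\{1,\dots,j\}$, the constraint $\ell_l(x)\le0$ reads
$$640K_rt_l^{(r)}\big(x^{(r)}-1\big)\ge\mu_l\big(\langle e_{r-2},x\rangle-1\big).$$
By induction, $x^{(r)}\ge1$ for all $r\le j$. Therefore $\langle u_k,x-z_k\rangle\ge0$, and $\ell_k(x)\le0$ implies $\langle a_k,x-z_k\rangle\ge0$.

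The vector $t_k-a_k$ is a nonnegative combination of vectors $e_r$ with $r\le j$ and $z_k^{(r)}=1$, since $e_j$ occurs in it only for $\theta>\frac12$. Hence $\langle t_k,x-z_k\rangle\ge0$. So $z_k$ is the projection of $x_k$.

*Condition (ii).* By Lemma 11, it suffices to prove for $i<k$ that
$$1-\ell_k(x_i)\ge c\lambda\min\{k-i,K_j\}^2, \tag{20}$$
$$1-\ell_i(x_k)\ge c\lambda\min\{k-i,K_j\}^2. \tag{21}$$

For (20), let $l<k$ lie in block $j-1$ or $j$. Then $\langle u_k,z_l-z_k\rangle\ge0$ and $s_k-s_l\ge(k-l)/K_j$. By Lemma 12,
$$\ell_k(z_l)\ge\frac{640K_j}{20}\min\Big\{\frac{k-l}{K_j},\frac1{16}\Big\}\ge2\min\{k-l,K_j\}.$$
The numbers $B_l=1-\ell_k(x_l)$ satisfy $B_k=0$ and
$$(1-\lambda)B_l=B_{l+1}+\lambda\big(\ell_k(z_l)-1\big).$$
Backward induction gives $B_l\ge B_{l+1}+\lambda\min\{k-l,K_j\}$ in these two blocks.

In earlier blocks, $t_l\ge0$ and $\langle a_k,t_l\rangle=0$. Hence $\langle g_k,t_l\rangle\ge0$, which gives $B_l\ge B_{l+1}$. Block $j-1$ has $K_{j-1}\ge K_j/2$ indices, so summation proves (20) with $c=1/8$.

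For (21), we use the identity
$$1-\ell_i(x_k)=\lambda\sum_{l=i}^{k-1}(1-\lambda)^{k-1-l}\big(1-\ell_i(z_l)\big).$$
Every factor $1-\ell_i(z_l)$ is at least $1$. If $k-i>1/\lambda$, the right-hand side is at least $1-1/e$, which suffices because $\lambda K^2\le1$. Otherwise all the powers of $1-\lambda$ are at least $1/4$, and it remains to estimate
$$U=\sum_{l=i}^{k-1}\big(1-\ell_i(z_l)\big).$$
Let $i$ lie in block $h$. There are two cases.

- Suppose that $K_j>2K_h$. Then $K_j\ge3$ and $h<K_j/2$. The blocks $r$ with $K_j/2\le r<K_j$ lie between $i$ and $k$. There are at least $K_j/3$ of them, each with at least $K_j/2$ indices. So $U\ge k-i\ge K_j^2/6$.
- Suppose that $K_j\le2K_h$. For $l<k$ with $0\le l-i\le K_h/16$, we have $(l-i)/(2K_h)\le s_l-s_i\le1/16$. Lemma 12 and (19) give $-\ell_i(z_l)\ge l-i$. For $i=1$, only the trivial case $l=i$ occurs. So $U\ge\frac12\min\{k-i,K_j/32\}^2$.

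This proves (21).

*Condition (iii).* The vector $g_k$ has at most four nonzero coordinates, all with index at least $j-2$. By Lemma 11 and (16),
$$|\langle g_k,x_k\rangle|\le C\lambda K^2\le Cc_0^2 .$$
Fix $c_0$ so that the last quantity is at most $1/2$. Then $\ell_k(0)\ge1/2$. Since $\ell_k(\mathbf 1)\le0$,
$$\ell_k(x^*)=2\ell_k(\mathbf 1)-\ell_k(0)\le-\tfrac12 .$$
The bound on $\|g_k\|$ follows from Lemma 11, and we take $C'$ large enough that $G^2\le H$. Finally, all the points have coordinates in $[0,2]$, which bounds $R_0$. ■

Put $\gamma=\min\{1/2,\,2\rho/p\}$. Thus $\Gamma=\lambda^\gamma$ for $\rho\ne1/3$.

**Theorem 14.** *There is an absolute constant $c>0$ with the following property. For all $\rho\in(0,1]$, $L,R,\varepsilon>0$, $\nu\in(0,1]$ and $\lambda\in(0,2)$, there are a problem (1), (2) in a suitable dimension and initial data with $\Delta_1\le4\varepsilon/\nu$ for which Iterative Scheme 2 with $\nu_k=\nu$, $\lambda_k=\lambda$ has no $\varepsilon$-optimal iterate $x_k$ with*
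$$k\le c\big(\lambda^{-1}+\lambda^\gamma\kappa^{2/p}\big).$$
*All levels used in these iterations are at least $f^*$, and $\underline\alpha_1=f^*$ if $\nu=1$.*

**Proof.** It suffices to obtain each of the two terms separately.

For the first term we may assume that $\lambda\le1/2$. Take $D=[0,R]$, $f(x)=4\varepsilon(1-x/R)$, $x_1=0$ and $\underline\alpha_1=0$. Then $f(x_{k+1})\ge(1-\lambda)f(x_k)$. Since $(1-\lambda)^{1/\lambda}\ge1/4$, we have $f(x_k)>\varepsilon$ for $k\le1/\lambda$.

The configuration of Lemma 10 satisfies (15) whenever $N\le c\lambda^{2\rho/p}\kappa^{2/p}$. By Lemma 9, this gives the second term if $\rho\le1/3$. It also gives that term if $\lambda>c_0^2$, because both $\lambda^{2\rho/p}$ and $\lambda^\gamma$ then lie between positive absolute constants.

It remains to treat $\rho>1/3$ and $\lambda\le c_0^2$. In Lemma 13 we have $H^\rho(2G)^{1-\rho}\le C\lambda^{-p/2}$. Hence (15) holds for $J=\lfloor c_1\lambda\kappa^{2/p}\rfloor$, where $c_1>0$ is an absolute constant. If $J\ge K$, Lemma 9 applies with
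$$N\ge JK/2\ge c\lambda^{1/2}\kappa^{2/p}.$$
If $J<K$, then $\lambda^{1/2}\kappa^{2/p}\le1/(c_1\lambda)$, and the linear example suffices. ■

**Corollary 15.** *Fix $\nu$ as in Theorem 8, let $\kappa\ge1$, and put*
$$s=\max\Big\{\frac2{1+3\rho},\ \frac4{3+3\rho}\Big\}.$$
*With $\lambda_k=\kappa^{-s}$, Iterative Scheme 2 stops within $C\Lambda\kappa^s$ iterations, where $C$ depends only on $\rho$ and $\nu$. For $\rho=1/3$, the factor $\Lambda$ is to be replaced by $\Lambda+\ln^2\kappa$. Every constant $\lambda\in(0,2)$ needs at least $c\kappa^s$ iterations on some problem with $\Delta_1\le4\varepsilon/\nu$.*

**Proof.** We have $s(1+\gamma)=2/p$, so the terms $\lambda^{-1}$ and $\lambda^\gamma\kappa^{2/p}$ both equal $\kappa^s$ at $\lambda=\kappa^{-s}$. The first is decreasing in $\lambda$ and the second is increasing. Apply Theorems 8 and 14. ■

The exponent $s$ equals the optimal exponent $2/(1+3\rho)$ exactly when $\rho\le1/3$.

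## 6. Changeable parameters

We now alternate two kinds of steps (3). A *long step* has a deep level and a small relaxation parameter. A *short step* has a level just below the best value and is not relaxed.

**Iterative Scheme 16.**

**Step 0.** (*Initialization*) Take $x_1,\varepsilon,\underline\alpha_1$ as before, evaluate $f(x_1)$, and put $N=1$.

**Step 1.** (*New stage*) Put $\Delta=\Delta_k$ and $\alpha=\overline\alpha_k-\Delta/2$.

**Step 2.** (*Long step*) Put $y=x_k$, $\delta=(f(y)-\alpha)/N$ and $\beta=f(y)-\delta$. Make one step (3) with $\alpha_k=\alpha$ and $\lambda_k=1/N$.

**Step 3.** (*Short steps*) While $f(x_k)>\beta+\delta/2$, make a step (3) with $\alpha_k=\beta$ and $\lambda_k=1$. Then return to Step 2.

Each iterate is evaluated when it is reached. Before every step (3), the following tests are made in order.

- **T1.** If $\Delta_k\le\varepsilon$, return $\overline x_k$.
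- **T2.** If $f(x_k)\le\alpha+\Delta/4$, go to Step 1.
- **T3.** If $S_k(\alpha)=\emptyset$, raise the lower bound to $\alpha$, move to $\overline x_k$, and go to Step 1.
- **T4.** If the stage has made $5N$ steps, double $N$, move to $\overline x_k$, and go to Step 1.

A *round* is a long step together with the short steps that follow it. Every stage and every round starts at a best point found so far. Hence each level lies strictly between $\underline\alpha_k$ and $\overline\alpha_k$, and corresponds to a level parameter $\nu_k\in(0,1)$. Apart from the choice of parameters, the scheme differs from Iterative Scheme 2 in two ways: emptiness is always tested at the level $\alpha$, and T4 adds restarts.

**Lemma 17.** *If a stage is ended by T4, then, before the doubling, $N\le C(LR^p/\Delta)^{2/(1+3\rho)}$ with an absolute constant $C$.*

**Proof.** Put $\tau=1/N$. By T2, every round has $\delta>\Delta/(4N)$. A completed round lowers $f(y)$ by at least $\delta/2$, so the stage has at most $2N$ rounds.

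Call a short step *failed* if it ends at a point with $f>\beta+\delta/2$. Each round contains at most two steps that are not failed short steps. So at least $N$ of the $5N$ steps are failed. For a failed step $f_i(x_{i+1})\le\beta$, and (4) gives
$$L\|x_{i+1}-x_i\|^p>\frac\delta2>\frac\Delta{8N}. \tag{22}$$

Let round $r$ start at $y_r$. Let $z_r$ be the projection computed in its long step, and put
$$d_r=\|z_r-y_r\|,\qquad u_r=y_r+\tau(z_r-y_r).$$
Let $Z_r$ be the set $S_k(\alpha)$ at the last iterate reached in this round. It is nonempty by T3. Put
$$v_r=P_{Z_r}u_r,\qquad\sigma_r=\|v_r-z_r\|,\qquad w_r=(1-\tau)y_r+\tau v_r .$$
Every linearization known at the end of the round satisfies
$$f_i(w_r)\le(1-\tau)f(y_r)+\tau\alpha=\beta .$$
So $w_r$ lies in all the sets onto which the short steps of the round project. These steps start at $u_r$, and $\|u_r-w_r\|=\tau\sigma_r$. Therefore the sum of their squared lengths is at most $\tau^2\sigma_r^2$, and all of them end within distance $2\tau\sigma_r$ of $u_r$.

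The point $z_r$ is the projection of $u_r$ onto a convex set containing $v_r$. If round $r$ is not the last, then $d_{r+1}=d(y_{r+1},Z_r)$, and so
$$(1-\tau)^2d_r^2+\sigma_r^2\le\|v_r-u_r\|^2\le(d_{r+1}+2\tau\sigma_r)^2 .$$
All of $d_r,d_{r+1},\sigma_r$ are at most $R$, so
$$\sigma_r^2\le d_{r+1}^2-d_r^2+10\tau R^2 .$$
Summing, and using $\sigma_r\le R$ for the last round, we obtain $\sum_r\sigma_r^2\le22R^2$. Comparison with (22) yields
$$N\Big(\frac\Delta{8NL}\Big)^{2/p}\le\frac{22R^2}{N^2}.$$
Since $3-2/p=(1+3\rho)/p$, this is the claim. ■

**Theorem 18.** *Iterative Scheme 16, which uses none of $L,R,\rho,f^*$, stops after at most*
$$C\big(\kappa^{2/(1+3\rho)}+\Lambda\big)$$
*iterations, where $C$ is an absolute constant.*

**Proof.** The gaps never increase. By Lemma 17, a stage with initial gap $\Delta$ therefore has
$$N\le\max\{1,\,2C(LR^p/\Delta)^{2/(1+3\rho)}\}.$$
It takes at most $5N+1$ iterations.

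The stages ended by T2 or T3 reduce the gap to at most $3\Delta/4$. Summing a geometric series, we see that they take $O(\kappa^{2/(1+3\rho)}+\Lambda)$ iterations. In the stages ended by T4, the values of $N$ are distinct powers of two of size $O(\kappa^{2/(1+3\rho)})$, so their total length has the same order. The last stage satisfies the same bound. ■

**Remark 19.**

a) Test T4 causes only $O(\ln(2+\kappa))$ restarts.

b) Theorem 18 uses only the upper bound in (4), and only on $D$. It therefore also holds for nonsmooth Lipschitz objectives, with $\rho=0$ and subgradients in place of gradients. It then gives the order $\varepsilon^{-2}$ of [6].

c) By Corollary 15 and Theorem 18, for every $\rho>1/3$ changeable parameters with restarts give a strictly smaller exponent than a fixed level parameter with any constant relaxation parameter. We have not decided whether changing only one of the two parameters suffices for the optimal exponent. Nor have we decided whether Theorem 8 persists with a bounded number of saved linearizations, or whether its extra logarithm at $\rho=1/3$ is necessary.
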